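\documentclass{article}
\usepackage[a4paper, left=0.8in, right=0.8in, top=1in, bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The State-Dependent Riccati Equation for Discretized Reaction--Diffusion Equations: Global Stability and Mesh-Independent Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
State-Dependent Riccati Equation (SDRE) feedback is routinely applied to discretized PDEs far from equilibrium, although its guarantees are mostly local. This work proves global results for space discretizations of $\partial_t y=\sigma\Delta y+g(y)y+Bu$, where $g$ is a polynomial bounded above and the control has weight $\gamma$ in a quadratic cost. We assume that actuators and sensors resolve the diffusion length up to a small parameter $\eta$. They may be finite in number and occupy a small volume. The SDRE feedback of the natural semilinear form is then globally exponentially stabilizing. If moreover $sg'(s)\le (g(s)^2+1/\gamma)^{1/2}$, which holds for the Allen--Cahn equation with any $\gamma$, its cost exceeds the optimal cost by at most $C(\sigma\|\nabla y_0\|^2+\eta\|y_0\|^2)$. The constant does not depend on the initial state $y_0$, on the mesh or on $\sigma$. Some condition on $g$ is necessary: for a bistable reaction, the ratio of the two costs can be arbitrarily large. The guarantees persist, in continuous time, for a cascade Newton--Kleinman scheme with one Lyapunov equation per update. We also prove global stabilization of Galerkin approximations of the periodic Navier--Stokes equations, for small $\gamma$ and sufficiently many actuators.
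\end{abstract}

\section{Introduction}

Optimal feedback laws for nonlinear systems are characterized by the Hamilton--Jacobi--Bellman (HJB) equation, which cannot be solved on a grid when the system is a discretized PDE. The SDRE method avoids it. One writes the drift as $A(y)y$, freezes the matrix at the current state, and applies the corresponding Linear Quadratic Regulator (LQR) \cite{cloutier,cimen}. The method performs well on reaction--diffusion equations \cite{alla,saluzzi}, also for large initial data. It is natural to ask whether it stabilizes from every initial state, and how far its cost is from the optimal one.

The general theory gives stability near the origin \cite{banks}. Global stability is known for special structures, such as a symmetric closed-loop matrix \cite{cloutier,cimen} or certain planar systems \cite{erdem}, and the feedback is optimal for scalar states \cite{cloutier}. Shamma and Cloutier \cite{shamma} show that some semilinear form is stabilizing when a Lyapunov function with star-convex level sets is available. Benner and Heiland \cite{benner} address large data through sufficient conditions that balance the variation of the closed-loop matrix along trajectories against its decay rate.

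Concerning optimality, Saluzzi \cite{saluzzi} bounds the difference between the value function $V$ and the SDRE ansatz $V_S$ by integrals of an HJB residual. This residual is minimized over semilinear forms in \cite{jones,dolgov,saluzzi}. The bound holds near the origin and involves the unknown optimal trajectory. Error estimates for polynomial feedback laws, such as \cite{breiten}, are local as well. We are not aware of an a priori bound on the excess cost of SDRE feedback for a nonlinear PDE that holds for all data.

\subsection{Contributions and Outline}

We consider reaction--diffusion systems with polynomial reaction, discrete in space and continuous in time, with the semilinear form used in practice. Actuators and sensors satisfy the resolution condition \eqref{res} with small $\eta$. We obtain:
\begin{itemize}
\item global exponential stability, uniformly in the mesh (Theorem \ref{thm:stab});
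\item as the main result, a global and mesh-independent bound on the excess cost, under condition \eqref{slope} on the reaction (Theorem \ref{thm:main});
\item examples showing that the order of the bound is attained and that \eqref{slope} cannot be dropped;
\item the same guarantees for an event-triggered cascade Newton--Kleinman method (Proposition \ref{prop:nk}).
\end{itemize}
The hypotheses cover the Allen--Cahn example and the second Zeldovich test of \cite{saluzzi}. They do not cover the first Zeldovich test, where the control acts on one fixed subinterval. A separate stability result concerns the Navier--Stokes equations with a small control weight (Theorem \ref{thm:ns}).

Two ideas are borrowed from elsewhere. Resolution conditions like \eqref{res} are used to stabilize parabolic equations by explicit linear feedback \cite{azouani,kunisch}. Here the feedback is nonlinear, implicitly defined, and compared with the optimal one. Our lower bound for $V$ extends to problems with a state cost the classical bound of the action of a gradient flow by an energy difference, and our bistable example uses the nucleation mechanism known from that theory \cite{faris,kohn}.

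Section 2 sets up the problem and treats stability. Section 3 contains the error bounds. Section 4 discusses numerical methods, and Section 5 lists open questions.

\section{The Infinite Horizon Optimal Control Problem}

We equip $\R^d$ with an inner product $\ip{x}{z}=\sum_i\rho_ix_iz_i$, $\rho_i>0$. Norms, gradients, adjoints and matrix inequalities refer to it, except that $\|x\|_\infty=\max_i|x_i|$. Scalar functions and products act on vectors componentwise. Scalar functions act on self-adjoint matrices by spectral calculus. The diffusion is a self-adjoint matrix $L$ such that
\begin{equation}\label{L}
|x|_L^2:=\ip{Lx}{x}=\sum_{0\le i<j\le d}a_{ij}(x_i-x_j)^2,\qquad a_{ij}\ge0,\quad x_0:=0 .
\end{equation}
We set $\|x\|_1^2=\|x\|^2+|x|_L^2$. The usual finite difference and two-point finite volume approximations of $-\sigma\Delta$, with Neumann or Dirichlet conditions, have this form in any space dimension. For them $|x|_L^2=\sigma\|\nabla x\|^2$, with $\nabla$ the discrete gradient. For a scalar function $\chi$ with $\chi(0)=0$, formula \eqref{L} gives
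\begin{equation}\label{chain}
|\chi(x)|_L\le \mathrm{Lip}(\chi)\,|x|_L,\qquad\text{and}\qquad \ip{\chi(x)}{Lx}\ge0\ \text{ if $\chi$ is nondecreasing.}
\end{equation}

Let $g$ be a nonconstant real polynomial bounded above. Put $c=\max\{0,\max g\}$ and $f(s)=sg(s)$. The dynamics are
\begin{equation}\label{sys}
\dot y=-Ly+f(y)+Bu=A(y)y+Bu,\qquad y(0)=x,\qquad A(y)=-L+\mathrm{diag}(g(y)).
\end{equation}
The control takes values in a Euclidean space. Since $A(y)\le cI-L$, solutions are global for every $u\in L^2(0,\infty)$. For $\gamma>0$ and $Q\ge 0$, the cost and the value function are
\[
J(u;x)=\int_0^\infty\ip{Qy}{y}+\gamma|u|^2\,dt,\qquad V(x)=\inf_{u\in L^2}J(u;x).
\]
We write $G=BB^*$ and assume that, for some $b\ge1$ and $\eta\ge0$,
\begin{equation}\label{res}
G\le bI,\qquad Q\le bI,\qquad \pm(G-I)\le\eta(I+L),\qquad \pm(Q-I)\le\eta(I+L).
\end{equation}
Full control and observation, $B=Q=I$, correspond to $\eta=0$.

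\begin{example}[Finitely many actuators and sensors]\label{ex:act}
Take a uniform cell-centered grid on the unit cube, grouped into cubic blocks $\Omega_j$ of side $H$. In each block choose any union of cells $\omega_j$ with $|\omega_j|\ge\theta|\Omega_j|$, where $0<\theta\le1$. Let $Bu$ equal $u_j|\Omega_j|^{1/2}/|\omega_j|$ on $\omega_j$ and zero elsewhere. Then $\ip{Gz}{z}=\|\Pi z\|^2$, where $\Pi z$ equals on $\Omega_j$ the mean of $z$ over $\omega_j$. We have $\|\Pi\|\le\theta^{-1/2}$, and $\Pi$ fixes the vector $\bar z$ of block means. The discrete Poincar\'e inequality $\|z-\bar z\|\le\frac H2\|\nabla z\|$ thus gives $\|z-\Pi z\|\le\theta^{-1/2}H\|\nabla z\|$, and
\[
|\ip{(G-I)z}{z}|\le \frac{2H}{\theta}\|\nabla z\|\,\|z\|\le\frac{H}{\theta\sqrt\sigma}\|z\|_1^2 .
\]
Build $Q$ in the same way from possibly different patches. Then \eqref{res} holds with $b=1/\theta$ and $\eta=H/(\theta\sqrt\sigma)$, however fine the grid is.
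\end{example}

\subsection{State-Dependent Riccati Equation}

Set $\kappa=\gamma^{-1/2}$. The SDRE feedback is $u_S(y)=-\kappa^2B^*P(y)y$, where $P(y)\ge0$ is a zero of the Riccati residual
\[
\mathcal R(P,y)=A(y)^*P+PA(y)-\kappa^2PGP+Q .
\]
If $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable, there is exactly one such zero. It gives the value of the frozen LQR problem and depends smoothly on $A$ \cite{lancaster}. We also allow inexact solves.

\begin{definition}\label{def}
An \emph{SDRE trajectory} is a solution of $\dot y=A(y)y+Bu$ on $[0,\infty)$ with $u(t)=-\kappa^2B^*P(t)y(t)$, where $P(t)\ge0$ is measurable and $\|\mathcal R(P(t),y(t))\|\le\eta$. Its cost is denoted by $J_S(x)$, where $x=y(0)$.
\end{definition}

We use the gain $K=\kappa^2P$ and the scalar functions
\[
m(a)=\sqrt{a^2+\kappa^2},\qquad k(a)=a+m(a),\qquad\text{which satisfy}\qquad k^2-2ak=\kappa^2,\quad k'=k/m .
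\]
For $\eta=0$ it is classical that $K=k(A)$, so the closed-loop matrix is $-m(A)$ and stability is immediate. For $\eta>0$ the matrices need not commute, and $A(y)$ is unbounded both in $y$ and under mesh refinement. The next result controls $K$ uniformly in both. It uses only the symmetry of $A(y)$ and its upper bound.

\begin{theorem}\label{thm:stab}
Let $L\ge0$ and $c\ge0$. Let $A(\cdot)$ be locally Lipschitz with $A(y)=A(y)^*\le cI-L$ for all $y$. There are $\eta_0\in(0,1]$ and $C$, depending only on $c,\gamma,b$, such that the following holds under \eqref{res} with $\eta\le\eta_0$. The SDRE has a unique solution $P(y)\ge0$ at every $y$. Whenever $P\ge0$ and $\|\mathcal R(P,y)\|\le\eta$, the matrices $A=A(y)$ and $K=\kappa^2P$ satisfy
\begin{gather}
\|K\|\le C,\qquad\|K-k(A)\|\le C\eta,\qquad |\ip{(GK-k(A))z}{z'}|\le C\eta\|z\|\,\|z'\|_1,\label{Kest}\\
\ip{(A-GK)z}{z}\le-\tfrac\kappa2\|z\|^2\label{diss}
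\end{gather}
for all $z,z'$. Consequently, $u_S$ generates a unique global solution from every $x$, and every SDRE trajectory satisfies
\begin{equation}\label{decay}
\|y(t)\|\le e^{-\kappa t/2}\|x\|,\qquad J_S(x)\le C\|x\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Put $T=(c+1)I-A$ and $M=m(A)$. Then
\begin{equation}\label{TM}
I+L\le T\le CM,\qquad M\ge\kappa I .
\end{equation}
Let $\beta=c+2$ and $\beta\eta_0\le1/2$. By \eqref{res}, $A_\beta:=A-\beta G\le-I-(1-\beta\eta)T\le-I$. Likewise $A-\beta Q\le-I$. This gives stabilizability and detectability, so $P(y)$ exists and is locally Lipschitz.

\emph{Step 1: a priori bounds.} With $\tilde Q=Q-\mathcal R(P,y)$ we have
\begin{equation}\label{areK}
AK+KA-KGK+\kappa^2\tilde Q=0 .
\end{equation}
Equivalently, $A_\beta K+KA_\beta+\beta^2G+\kappa^2\tilde Q=(K-\beta I)G(K-\beta I)$. The right-hand side is nonnegative, hence
\[
0\le K\le\int_0^\infty e^{tA_\beta}(\beta^2G+\kappa^2\tilde Q)e^{tA_\beta}\,dt\le CI .
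\]
By \eqref{areK}, the matrix $Z=TK+KT$ then has norm at most $C$. We have $K=\int_0^\infty e^{-tT}Ze^{-tT}dt$, with $\|T^{1/2}e^{-tT}\|\le t^{-1/2}$ and $\|e^{-tT}\|\le e^{-t}$. Thus $\|T^{1/2}K\|\le C$, and $\|Kz\|_1\le C\|z\|$. Since $G-I$ is self-adjoint, \eqref{res} implies $|\ip{(G-I)z}{z'}|\le\eta\|z\|_1\|z'\|_1$. Therefore
\begin{equation}\label{GK}
|\ip{(G-I)Kz}{z'}|\le C\eta\|z\|\,\|z'\|_1,\qquad \|K(G-I)K\|\le C\eta .
\end{equation}

\emph{Step 2: $K-A$ is a positive square root.} Let $D=\kappa^2(\tilde Q-I)-K(G-I)K$. Then $\pm D\le C\eta T$, and \eqref{areK} reads
\begin{equation}\label{square}
AK+KA-K^2+\kappa^2I+D=0,\qquad\text{that is,}\qquad (K-A)^2=M^2+D .
\end{equation}
Suppose $(K-A)z=-\lambda z$ with $\lambda\ge0$ and $\|z\|=1$. Then $\ip{Az}{z}\ge0$, so $\ip{Tz}{z}\le c+1$. Testing \eqref{square} on $z$ gives
\[
0=\|Kz\|^2+2\lambda\ip{Kz}{z}+\kappa^2+\ip{Dz}{z}\ge\kappa^2-C\eta .
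\]
This is false if $\eta_0$ is small. Hence $K-A>0$.

\emph{Step 3: conclusion.} By \eqref{TM}, $\pm D\le\eta' M$ with $\eta'=C\eta$, and we may assume $\eta'\le\kappa$. Then
\[
(M-\eta' I)^2\le M^2-\eta' M\le(K-A)^2\le(M+\eta' I)^2 .
\]
The square root preserves the order of nonnegative matrices \cite[Ch.~V]{bhatia}. Thus $\|K-A-M\|\le\eta'$. Since $k(A)=A+M$, this and \eqref{GK} prove \eqref{Kest}. Finally,
\[
\ip{(A-GK)z}{z}\le-\ip{Mz}{z}+C\eta\|z\|_1^2\le-\tfrac12\ip{Mz}{z}
\]
for small $\eta_0$. This proves \eqref{diss}, and \eqref{decay} follows by differentiating $\|y\|^2$.
\end{proof}

\subsection{A Non-Symmetric Form: the Navier--Stokes Equations}

This subsection is independent of the rest of the paper. On the torus of dimension two or three, let the state space consist of the divergence-free, mean-zero trigonometric polynomials of degree at most $N$, with the $L^2$ product. Let $L=-\nu\Delta$, $\nu>0$, and let $\mathcal N(X,z)$ be the orthogonal projection of $(X\cdot\nabla)z$ onto this space. Consider
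\[
\dot X=-LX-\mathcal N(X,X)+\phi+Bu ,
\]
with a constant force $\phi$, and let $\bar X$ be any uncontrolled steady state. For $y=X-\bar X$ we use the Oseen form
\[
A(y)z=-Lz-\mathcal N(\bar X+y,z)-\mathcal N(z,\bar X).
\]

\begin{theorem}\label{thm:ns}
There are $\gamma_0,\epsilon_0,\alpha>0$, depending only on the torus, on $\nu$ and on a bound for $\|\phi\|$, with the following property. If $Q=I$, $\gamma\le\gamma_0$ and $0\le I-G\le\epsilon_0\gamma L$, then $u_S$ is defined everywhere and its closed loop satisfies $\|y(t)\|\le2e^{-\alpha t}\|x\|$ for all $x$ and all $N$.
\end{theorem}

For instance, $G$ may be the projection onto the Fourier modes whose $L$-eigenvalue is at most $1/(\epsilon_0\gamma)$.

\begin{proof}
Constants in this proof do not depend on $N$ or $\kappa$. From $\ip{\mathcal N(X,z)}{z}=0$ we get $|\bar X|_L\le C$. The Gagliardo--Nirenberg inequality then gives $c\ge1$ such that
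\[
\ip{A(y)z}{z}\le-|z|_L^2+\|\nabla\bar X\|\,\|z\|_{L^4}^2\le c\|z\|^2-\tfrac12|z|_L^2 .
\]
Let $\kappa\ge60c$, $\epsilon_0\le1$, $\beta=3\kappa$ and $A_\beta=A(y)-\beta G$. Then
\[
\beta(A_\beta+A_\beta^*)+\beta^2G+\kappa^2I\le(2\beta c-\beta^2+\kappa^2)I-(\beta-9\epsilon_0)L<0 .
\]
So the feedback $-\beta B^*$ stabilizes the frozen system, with cost matrix at most $\gamma\beta I$. Hence $K=\kappa^2P(y)$ exists and $0\le K\le3\kappa I$. Since $(I-G)^2\le\epsilon_0\gamma L$, Poincar\'e's inequality gives, for small $\epsilon_0$,
\begin{equation}\label{nserr}
|\ip{(I-G)Ky}{z}|\le3\sqrt{\epsilon_0}\,\|y\|\,|z|_L\le\tfrac18|y|_L|z|_L .
\end{equation}
In particular, $\frac12\frac d{dt}\|y\|^2\le c\|y\|^2-\frac14|y|_L^2-\ip{Ky}{y}$.

\emph{Decay in a ball of radius of order $\kappa$.} If $|y|_L^2\ge8c\|y\|^2$, the last expression is at most $-c\|y\|^2$. Otherwise, let $z$ be the projection of $y$ onto the modes with $L$-eigenvalue at most $3200c$. Then $\|y-z\|\le\|y\|/20$. On these modes the $W^{1,\infty}$ and $L^2$ norms are equivalent, so $\|A(y)z\|\le C_1(1+\|y\|)\|z\|$. Suppose $\|y\|\le r:=\kappa/(2C_1)-1$. Testing the Riccati equation on $z$ gives
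\[
\kappa^2\|z\|^2\le\|Kz\|^2+2\|A(y)z\|\,\|Kz\|\le\|Kz\|^2+\kappa\|z\|\,\|Kz\| .
\]
Hence $\|Kz\|\ge\kappa\|z\|/2$, and $\|Ky\|\ge(\frac{19}{40}-\frac3{20})\kappa\|y\|$. It follows that $\ip{Ky}{y}\ge\|Ky\|^2/(3\kappa)\ge\kappa\|y\|^2/30\ge2c\|y\|^2$. Thus $\frac12\frac d{dt}\|y\|^2\le-c\|y\|^2$ whenever $\|y\|\le r$.

\emph{Absorption into a ball of radius of order $\sqrt\kappa$.} Since $K\ge0$, we have $-\ip{Ky}{y+\bar X}\le\frac14\ip{K\bar X}{\bar X}\le C\kappa$. With \eqref{nserr}, this yields
\[
\tfrac12\tfrac d{dt}\|X\|^2=-|X|_L^2+\ip{\phi}{X}-\ip{GKy}{X}\le-\tfrac12|X|_L^2+C\kappa .
\]
Therefore $\|y(t)\|\le e^{-\alpha t}\|x\|+C\sqrt\kappa$ for some $\alpha\in(0,c]$. For large $\kappa$ we have $C\sqrt\kappa\le r/2$. Then $\|y(t)\|\le2e^{-\alpha t}\|x\|$ as long as $\|y(t)\|\ge r$, and afterwards the norm decays at rate $c$.
\end{proof}

\section{Global Error Bounds}

We return to \eqref{sys} under \eqref{res} with $\eta\le\eta_0$. From now on, $C$ depends only on $g$, $\gamma$ and $b$. Define
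\[
\psi(s)=s\,k(g(s)),\qquad F(s)=s\,m(g(s))=\psi(s)-f(s),\qquad v(s)=2\gamma\int_0^s\psi,\qquad V_0(x)=\sum_i\rho_iv(x_i).
\]
Then $\nabla V_0=2\gamma\psi$, and $v$ solves the HJB equation of the scalar problem without diffusion:
\begin{equation}\label{scalar}
2\psi(s)f(s)-\psi(s)^2+\kappa^2s^2=0 .
\end{equation}
The error will be measured by
\[
\varepsilon(x)=\eta\|x\|^2+\min_{z\in\R^d}\bigl\{|z|_L^2+\|x\|\,\|x-z\|\bigr\}\ \le\ \eta\|x\|^2+|x|_L^2 .
\]

\begin{theorem}\label{thm:main}
Let $g$ be a nonconstant polynomial bounded above, let $L$ have the form \eqref{L}, and assume \eqref{res} with $\eta\le\eta_0$. Every SDRE trajectory satisfies
\begin{equation}\label{JV0}
|J_S(x)-V_0(x)|\le C\varepsilon(x).
\end{equation}
If in addition
\begin{equation}\label{slope}
s\,g'(s)\le\sqrt{g(s)^2+1/\gamma}\qquad\text{for all }s\in\R,
\end{equation}
then
\begin{equation}\label{main}
0\le J_S(x)-V(x)\le C\varepsilon(x)\le C\bigl(|x|_L^2+\eta\|x\|^2\bigr)\qquad\text{for all }x\in\R^d .
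\end{equation}
The constants $\eta_0$ and $C$ depend only on $g$, $\gamma$ and $b$.
\end{theorem}

For the Allen--Cahn equation, $g(s)=1-s^2$, condition \eqref{slope} holds for every $\gamma$. For the Zeldovich equation, $g(s)=\nu+\mu s(1-s)$ with $\mu>0$, we have $sg'(s)\le\mu/8$, so it holds if $\mu^2\gamma\le64$. For every admissible $g$ it holds when $\gamma$ is small, since $sg'(s)$ is bounded above.

The bound is also informative for rough data. On the grid of Example \ref{ex:act}, let $x$ consist of the cell averages of a fixed $y_0\in L^2$, and let $z$ consist of those of a smooth, compactly supported approximation of $y_0$. Then \eqref{main} shows that $J_S(x)-V(x)\to0$ as $\sigma,\eta\to0$, uniformly in the mesh.

The proof occupies the next two subsections. We use the following elementary facts. The functions $1+|g|$, $c+1-g$ and $m(g)$ are all comparable to $1+|s|^{\deg g}$, and
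\begin{equation}\label{growth}
(1+|s|)\,|g'(s)|\le C(1+|g(s)|),\qquad f'\le C .
\end{equation}
Consequently $\psi'=k(g)\,(1+sg'/m(g))$ is bounded, and $F'\ge-C$.

\subsection{The Cost of the SDRE Trajectory}

The matrix $k(A(y))$ is nonlocal. We first compare it with multiplication by $k(g(y))$, with no restriction on the amplitude of $y$.

\begin{lemma}\label{lem:loc}
For all $y,z\in\R^d$,
\[
\|k(A(y))y-\psi(y)\|\le C|y|_L,\qquad \|k(A(y))z-k(g(y))z\|\le C\bigl(|z|_L+\|z\|_\infty|y|_L\bigr).
\]
\end{lemma}

\begin{proof}
For $a\le c$, put $\beta=c+1$ and $t=1/(\beta-a)\in(0,1]$. Then
\[
k(a)=t\,\Phi(t),\qquad\Phi(t)=\frac{\kappa^2}{\sqrt{(1-\beta t)^2+\kappa^2t^2}+1-\beta t}.
\]
The radicand and the denominator are positive on $[0,1]$, so $\Phi$ is holomorphic near $[0,1]$. Apply Cauchy's formula to $\Phi$ on a contour around $[0,1]$. For $\omega$ on the contour, $t/(\omega-t)=\omega^{-1}/(\zeta-a)$ with $\zeta=\beta-1/\omega\notin(-\infty,c]$. We obtain a finite complex measure $\varpi$, supported in a compact set $\Gamma\subset\mathbb C\setminus(-\infty,c]$, such that
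\[
k(a)=\int_\Gamma\frac{d\varpi(\zeta)}{\zeta-a},\qquad |\zeta-a|\ge C^{-1}(1+|a|)\qquad(a\le c,\ \zeta\in\Gamma).
\]
Fix $\zeta\in\Gamma$, write $A=A(y)$, and let $q=z/(\zeta-g(y))\in\mathbb C^d$. Then $(\zeta-A)q=z+Lq$. Since $L\le cI-A$,
\[
\|(\zeta-A)^{-1}L^{1/2}\|^2=\|L^{1/2}(\bar\zeta-A)^{-1}\|^2\le\sup_{a\le c}\frac{c-a}{|\zeta-a|^2}\le C .
\]
Hence $\|(\zeta-A)^{-1}z-q\|\le C|q|_L$. By \eqref{growth}, the function $1/(\zeta-g(s))$ is bounded and Lipschitz, and $s/(\zeta-g(s))$ is Lipschitz, uniformly in $\zeta$. Estimating each term of \eqref{L}, we get $|q|_L\le C(|z|_L+\|z\|_\infty|y|_L)$ in general, and $|q|_L\le C|y|_L$ if $z=y$. Integration over $\Gamma$ concludes the proof.
\end{proof}

Next we show that the closed loop does not build up gradients. This is not automatic, because $F$ need not be monotone and the feedback is nonlocal.

\begin{proposition}\label{prop:grad}
Every SDRE trajectory satisfies, for every $z\in\R^d$,
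\[
\int_0^\infty|y|_L^2\,dt\le C\bigl(|z|_L^2+\|x-z\|^2+\eta^2\|x\|^2\bigr).
\]
\end{proposition}

\begin{proof}
Let $S_t$ be the flow of the scalar equation $\dot s=-F(s)$, and set $w(t)=S_t(z)$. We have $|S_t(s)|\le e^{-\kappa t}|s|$ and, for $s\ne0$,
\[
0<S_t'(s)=\frac{F(S_t(s))}{F(s)}=\frac{S_t(s)}{s}\,\frac{m(g(S_t(s)))}{m(g(s))}\le Ce^{-\kappa t}.
\]
By \eqref{chain} and \eqref{decay}, the function $\Lambda(t)=|w|_L^2+\eta^2\|y\|^2$ therefore satisfies
\begin{equation}\label{Lam}
\int_0^\infty\Lambda\,dt\le C\bigl(|z|_L^2+\eta^2\|x\|^2\bigr).
\end{equation}
Moreover, $1/F$ is integrable at infinity. So for each $\tau\in(0,1]$ there is a time $t_\tau$, independent of $z$, after which $\|w(t)\|_\infty\le\tau$.

Put $\delta=y-w$, $A=A(y(t))$ and $r=(k(A)-GK)y$, and let $T$ and $M$ be as in \eqref{TM}. Then $\dot y=Ay-k(A)y+r=-My+r$, and $|\ip{r}{\delta}|\le C\eta\|y\|\,\|\delta\|_1$ by \eqref{Kest}.

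\emph{Bounded times.} We write
\[
\dot\delta=-L\delta-Lw-[F(y)-F(w)]-[k(A)y-\psi(y)]+r
\]
and test with $\delta$. Using $F'\ge-C$, Lemma \ref{lem:loc}, $|y|_L\le|w|_L+|\delta|_L$ and Young's inequality, we obtain
\begin{equation}\label{early}
\tfrac d{dt}\|\delta\|^2+|\delta|_L^2\le C\|\delta\|^2+C\Lambda .
\end{equation}

\emph{Large times.} For $t\ge t_\tau$ we write instead
\[
\dot\delta=-M\delta-Lw-[k(A)w-k(g(y))w]-[m(g(y))-m(g(w))]\,w+r .
\]
By Lemma \ref{lem:loc}, the first bracket has norm at most $C(|w|_L+\tau|\delta|_L)$. For the second, $m$ is $1$-Lipschitz and $|w_i|\le1$, so
\[
|m(g(y_i))-m(g(w_i))|\le C\,(c+1-g(y_i))\,|\delta_i| .
\]
After testing with $\delta$, this term contributes at most $C\tau\ip{T\delta}{\delta}$. By \eqref{TM},
\[
\tfrac12\tfrac d{dt}\|\delta\|^2\le-(1-C\tau)\ip{M\delta}{\delta}+C\Lambda^{1/2}\|\delta\|_1,
\]
with $C$ independent of $\tau$. Fix $\tau$ with $C\tau\le1/2$. Then \eqref{TM} and Young's inequality give
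\begin{equation}\label{late}
\tfrac d{dt}\|\delta\|^2+C^{-1}\|\delta\|_1^2\le C\Lambda,\qquad t\ge t_\tau .
\end{equation}
Apply Gronwall's lemma to \eqref{early} on $[0,t_\tau]$, and integrate \eqref{late} afterwards. This yields $\int_0^\infty|\delta|_L^2\,dt\le C(\|x-z\|^2+\int_0^\infty\Lambda\,dt)$. The claim follows from \eqref{Lam}.
\end{proof}

\begin{proof}[Proof of \eqref{JV0}]
Along an SDRE trajectory, write $\psi=\psi(y)$. By \eqref{scalar},
\begin{align*}
\kappa^2\Bigl(\ip{Qy}{y}+\gamma|u|^2+\tfrac d{dt}V_0(y)\Bigr)
={}&\ip{G(Ky-\psi)}{Ky-\psi}-2\ip{\psi}{Ly}\\
&+\kappa^2\ip{(Q-I)y}{y}-\ip{(G-I)\psi}{\psi}.
\end{align*}
By \eqref{Kest} and Lemma \ref{lem:loc}, $\|Ky-\psi\|\le C(\eta\|y\|+|y|_L)$. Since the function $\psi$ is Lipschitz, \eqref{chain} and \eqref{res} bound the right-hand side in absolute value by $C(|y|_L^2+\eta\|y\|^2)$. We integrate over $(0,\infty)$ and apply \eqref{decay} and Proposition \ref{prop:grad}, with $z$ a minimizer in the definition of $\varepsilon(x)$. Comparison with $z=0$ shows that $\|x-z\|\le\|x\|$ for $x\neq0$. Hence $\|x-z\|^2\le\|x\|\,\|x-z\|$, and \eqref{JV0} follows.
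\end{proof}

\subsection{A Lower Bound for the Value Function}

It remains to show that no control does much better than $V_0$. A competitor might create fine spatial patterns in order to exploit diffusion, and this can indeed pay off when \eqref{slope} fails (Proposition \ref{prop:bistable}). Under \eqref{slope}, we exclude it by an explicit approximate subsolution of the HJB equation.

\begin{proposition}\label{prop:lower}
Assume \eqref{slope}. For all $x$ and all $\lambda>0$ with $\lambda\ge4\eta$,
\begin{equation}\label{lower}
V(x)\ge V_0(x)-2\gamma\min_z\Bigl\{|z|_L^2+\frac{\|x-z\|^2}{\lambda}\Bigr\}-C\lambda\|x\|^2 .
\end{equation}
In particular, if $B=Q=I$, then
\begin{equation}\label{cert}
V(x)\ge V_0(x)-2\gamma|x|_L^2 .
\end{equation}
\end{proposition}

\begin{proof}
The function $h=\psi-2f$ satisfies $h(0)=0$ and
\[
h'=\bigl(m(g)-g\bigr)\Bigl(1-\frac{sg'}{m(g)}\Bigr).
\]
Thus \eqref{slope} says exactly that $h$ is nondecreasing. Define
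\[
W(y)=V_0(y)-2\gamma\ip{L(I+\lambda L)^{-1}y}{y}.
\]
At $y=x$, the quadratic form here equals the minimum in \eqref{lower}. Given $y$, put $z=(I+\lambda L)^{-1}y$, $q=Lz=(y-z)/\lambda$ and $p=\psi(y)-2q$. Then $\nabla W(y)=2\gamma p$. Minimizing over $u$, we find along any trajectory
\begin{equation}\label{ham}
\ip{Qy}{y}+\gamma|u|^2+\tfrac d{dt}W(y)\ge\gamma\mathcal H,\qquad\mathcal H=2\ip{p}{f(y)-Ly}-\ip{Gp}{p}+\kappa^2\ip{Qy}{y}.
\end{equation}
Let $\mathcal H_0$ be the same expression with $G=Q=I$. Inserting $Ly=q+\lambda Lq$ and using \eqref{scalar}, the terms in $\|q\|^2$ cancel and
\[
\mathcal H_0=2\ip{h(y)}{q}+4\lambda|q|_L^2-2\lambda\ip{\psi(y)}{Lq}.
\]
By the monotonicity of $h$ and \eqref{chain},
\[
\ip{h(y)}{q}=\lambda^{-1}\ip{h(y)-h(z)}{y-z}+\ip{h(z)}{Lz}\ge0 .
\]
Hence $\mathcal H_0\ge3\lambda|q|_L^2-C\lambda|y|_L^2$. Furthermore $\|q\|^2=\ip{Lz}{q}\le|y|_L|q|_L$, so $\|p\|_1^2\le C\|y\|_1^2+12|q|_L^2$. By \eqref{res} and $\lambda\ge4\eta$,
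\begin{equation}\label{Hlow}
\mathcal H\ge\mathcal H_0-\eta\|p\|_1^2-\kappa^2\eta\|y\|_1^2\ge-C\lambda\|y\|_1^2 .
\end{equation}

By \eqref{decay}, it suffices to consider controls with $J(u;x)\le C\|x\|^2$. Using \eqref{res} and $(c+2)\eta\le1/2$, their trajectories satisfy
\[
\tfrac12\tfrac d{dt}\|y\|^2+\|y\|_1^2\le(c+2)\|y\|^2+b|u|^2\le(c+2)\ip{Qy}{y}+\tfrac12\|y\|_1^2+b|u|^2 .
\]
Thus $\int_0^\infty\|y\|_1^2\,dt\le C\|x\|^2$, and $y(t_j)\to0$ along some sequence $t_j\to\infty$. Integrating \eqref{ham} up to $t_j$ and using \eqref{Hlow} gives $J(u;x)\ge W(x)-C\lambda\|x\|^2$. This is \eqref{lower}. For \eqref{cert}, take $\eta=0$, $z=x$ and $\lambda\to0$.
\end{proof}

\begin{proof}[Proof of \eqref{main}]
Let $x\ne0$ and let $z$ be a minimizer in the definition of $\varepsilon(x)$. Letting $\lambda$ decrease to $4\eta+\|x-z\|/\|x\|$ in \eqref{lower} gives $V(x)\ge V_0(x)-C\varepsilon(x)$. Together with \eqref{JV0}, this completes the proof of Theorem \ref{thm:main}.
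\end{proof}

Inequality \eqref{cert} contains no unknown constant and needs only scalar quadratures. It therefore certifies the suboptimality of any simulated controller, without knowledge of the optimal trajectory.

\subsection{Sharpness}

In this subsection $B=Q=I$ and $\eta=0$, and we use the cell-centered grid on $(0,1)$ with Neumann conditions. The constant vector $\one$ is then an eigenvector of $A(s\one)$. SDRE trajectories from constant states remain constant in space, and $J_S(s\one)=v(s)$.

\begin{proposition}\label{prop:bistable}
Let $g(s)=(1-s)(s-3/4)$. There is an absolute constant $c_1>0$ such that, for all $\gamma\ge9$, all $0<\sigma\le1/\gamma$ and all sufficiently fine grids,
\[
J_S(\one)\ge c_1\sqrt\gamma\;V(\one).
\]
Since $\varepsilon(\one)=0$, the bound \eqref{main} fails for this $g$ when $\gamma$ is large.
\end{proposition}

\begin{proof}
In this proof constants are absolute. Since $k(a)\ge2\max\{a,0\}$, we have $J_S(\one)\ge4\gamma\int_{3/4}^1f$. It remains to show that $V(\one)\le C\sqrt\gamma$.

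Rescale the space variable $\xi$ to $r=\xi/\sqrt\sigma$. Choose $\ell\in[\sqrt\gamma,2\sqrt\gamma]$ such that $\sigma^{-1/2}/\ell$ is an integer. Let $\Theta$ be the convolution of $\mathrm{dist}(\cdot,2\ell\mathbb Z)$ with a fixed even mollifier supported in $[-1,1]$. The front $U(r)=1/(1+e^{-r/\sqrt2})$ solves $U''+c_*U'+f(U)=0$ with $c_*=\sqrt2/4$. Fix a smooth $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$, and set
\[
Y(t,r)=1-\chi(t)\bigl(1-U(\Theta(r)-c_*t)\bigr),\qquad u=Y_t-Y_{rr}-f(Y).
\]
Then $Y(0,\cdot)=1$. For $t\le1$ we have $|u|\le Ce^{-\Theta/\sqrt2}$. For $t\ge1$ we have $u=U''(1-\Theta'^2)-U'\Theta''$. This vanishes at distance more than one from $\ell\mathbb Z$, and is bounded by $Ce^{-|\Theta-c_*t|/\sqrt2}$. Hence $\int_0^\infty\!\int_0^\ell u^2\,dr\,dt\le C$. Also $\int_0^\infty Y^2\,dt\le C\ell$ for each $r$. By symmetry, the cost on $(0,1)$ equals the mean cost over $r\in(0,\ell)$, which is at most $C(\ell+\gamma/\ell)\le C\sqrt\gamma$.

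Now sample $Y$ on the grid and define the discrete control by \eqref{sys}. The function $Y$ is smooth, is even about both endpoints, and decays exponentially in $t$ together with its derivatives. The discrete cost therefore converges to the continuous one as the grid is refined.
\end{proof}

\begin{example}[Allen--Cahn equation: the order is attained]
Take $d=2$ and $\sigma=1$, and write $x=s_1(1,1)+s_2(1,-1)$. In this orthonormal basis,
\[
A(x)=\begin{pmatrix}1&0\\0&-7\end{pmatrix}-\begin{pmatrix}s_1^2+s_2^2&2s_1s_2\\2s_1s_2&s_1^2+s_2^2\end{pmatrix}.
\]
Expanding $u_S=-k(A(x))x$ to third order gives
\[
\partial_{s_2}(u_S)_1-\partial_{s_1}(u_S)_2=2s_1s_2\,\bigl(k'(1)-k'(-7)\bigr)+O(\|x\|^4).
\]
Since $k$ is strictly convex, $u_S$ is not a gradient. The function $J_S$ is $C^1$ near the exponentially stable origin. If it coincided with $V$ there, the HJB equation would give $u_S=-\nabla J_S/(2\gamma)$. Hence $J_S(x)>V(x)$ for some $x$.

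Extend this $x$ by repeated reflection to $d=2j$ cells, and take $\sigma=j^{-2}$. Reflected vectors form an invariant subspace on which the problem is unchanged. So $J_S(x)$ and $\sigma\|\nabla x\|^2$ stay the same, while $V(x)$ does not increase. The term $\sigma\|\nabla x\|^2$ in \eqref{main} thus cannot be replaced by $o(\sigma)\|\nabla x\|^2$, uniformly in the mesh and the data.
\end{example}

\begin{example}[Allen--Cahn equation: the ansatz $V_S$]
By \eqref{main}, $u_S$ is exactly optimal from every constant state. Yet the ansatz $V_S(x)=\ip{P(x)x}{x}$ satisfies $V_S(s\one)=\gamma k(1-s^2)s^2<v(s)$ for all $s\ne0$ and all $\sigma$. So $|V_S-V|$ can be of order one at states where the feedback loses nothing. For the corrected feedback $\tilde u_S=-\nabla V_S/(2\gamma)$ of \cite{dolgov,saluzzi}, first-order perturbation theory gives $\tilde u_S(\one)=(k'(0)-k(0))\one=(1-\kappa)\one$. For $\gamma=1$, the state $\one$ is then a closed-loop equilibrium. Theorem \ref{thm:stab} therefore does not extend to $\tilde u_S$.
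\end{example}

\section{Numerical Methods for the SDRE}

We examine the two schemes compared in \cite{saluzzi}, assuming that the state equation is integrated exactly.

\subsection{Offline--Online Approach}

The method of \cite{alla} replaces the Riccati solution by its first-order expansion in $A(y)-A(0)$. Take $B=Q=I$ and $L\one=0$, and put $a_0=g(0)$. On constant states $s\one$ the gain is $k(a_0)+k'(a_0)(g(s)-a_0)$, and the closed loop is
\[
\dot s=-\frac{\kappa^2+a_0\,g(s)}{m(a_0)}\,s .
\]
If $a_0>0$, large solutions blow up in finite time, for every $\gamma$. In this setting the scheme is therefore not globally stabilizing when the origin is linearly unstable.

\subsection{Newton--Kleinman Method}

The cascade method \cite{saluzzi,strazzullo} starts the iteration of Kleinman \cite{kleinman} from the previous Riccati solution. We consider the following event-triggered version; see \cite{benner} for a related threshold strategy. Start from $P=P(x)$ and keep $P$ fixed until $\|\mathcal R(P,y(t))\|$ reaches $\eta$. Then replace $P$ by $P+\Delta P$, where
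\[
A_{cl}^*\,\Delta P+\Delta P\,A_{cl}=-\mathcal R(P,y),\qquad A_{cl}=A(y)-\kappa^2GP,
\]
and repeat. Each update costs a single Lyapunov equation.

\begin{proposition}\label{prop:nk}
Under the assumptions of Theorem \ref{thm:stab}, let $0<\eta\le\min\{\eta_0,1/(2b)\}$. From every initial state, the scheme performs finitely many updates on $[0,\infty)$ and generates an SDRE trajectory. Hence \eqref{decay} holds, and so does Theorem \ref{thm:main} under its hypotheses.
\end{proposition}

\begin{proof}
Suppose that $P\ge0$ and $\|\mathcal R(P,y)\|\le\eta$ at an update. By \eqref{diss}, $\|e^{tA_{cl}}\|\le e^{-\kappa t/2}$, so $\|\Delta P\|\le\eta/\kappa$. The new matrix $P^+=P+\Delta P$ solves $A_{cl}^*P^++P^+A_{cl}=-Q-\kappa^2PGP$, so $P^+\ge0$. Its residual is $-\kappa^2\Delta P\,G\,\Delta P$, whose norm is at most $b\eta^2\le\eta/2$. By induction, the conditions of Definition \ref{def} hold as long as the scheme runs.

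Between two consecutive updates the residual changes by at least $\eta/2$. Since $\|P\|\le C$, the matrix $A(y(t))$ changes by at least $\eta/(4C)$. On the other hand, $y$ decays exponentially by \eqref{diss}, and hence so does $\dot y$. As $A$ is locally Lipschitz, $t\mapsto A(y(t))$ has finite total variation. The number of updates is therefore finite, and the trajectory is global.
\end{proof}

The admissible tolerance does not depend on the mesh or on the initial state, although the number of updates may.

\section{Conclusions}

For discretized reaction--diffusion equations whose actuators and sensors resolve the diffusion length, the SDRE feedback is globally exponentially stabilizing. Under condition \eqref{slope}, its excess cost is at most $C(\sigma\|\nabla y_0\|^2+\eta\|y_0\|^2)$, for data of any amplitude and on any mesh. No optimization of the semilinear form is needed for this. With a bistable reaction and expensive control, launching fronts can be cheaper than the SDRE strategy by an arbitrarily large factor.

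Several questions remain open. Condition \eqref{slope} is sufficient, and we do not know the exact threshold at which spatial patterns become advantageous. Our analysis does not cover control on a single fixed subdomain or the effect of time discretization. For the Navier--Stokes equations we have proved stability, but no bound on the excess cost.

\end{document}
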